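\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{On the FDR of Benjamini Hochberg under Attack:\\ A Short Proof of the Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Benjamini-Hochberg (BH) procedure is the standard tool for controlling the false discovery rate (FDR), but an adversary who alters a few p-values can defeat it. Chen, Szechtman and Seri expressed the FDR increase caused by their attack INCREASE-$c$ as an expectation $\Delta_c$. They bounded it from below using a generalized ballot theorem and Pinsker's inequality on a product space. We give a short, self-contained proof of both results. Every discovery is a planted null, an untouched null or an alternative, so the three proportions add up to one. A leave-one-out argument turns this into a linear inequality for the expected planted proportion, which we solve. No ballot theorem, martingale or comparison of joint laws is needed. The resulting bound is stronger than the original one, and its general form allows alternatives that are not identically distributed. We also restore an exponent missing from the printed form of the original bound.
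\end{abstract}

\section{Introduction}
Large-scale screening tasks, such as outlier and fraud detection, often rely on the BH procedure \cite{BH} to limit the share of false alarms. In these tasks someone may have both the motive and the means to tamper with the p-values. It is therefore useful to know how much FDR a small amount of tampering can create.

Chen, Szechtman and Seri \cite{CSS} studied this question for an attack that moves $c$ null p-values. They identified the resulting FDR increase $\Delta_c$ (their Theorem 3.2) and proved a non-asymptotic guarantee $\Delta_c\ge L_c$ (their Theorem 4.5). The guarantee shows that BH is fragile when the alternatives are close to uniform. In this work we derive both results from one elementary identity.

\subsection{Literature Review}
The only proof of $\Delta_c\ge L_c$ that we know of is the one in \cite{CSS}. It keeps only the event that BH rejects the planted nulls and nothing else. For uniform alternatives, the probability of this event is computed from exchangeability and the ballot theorem of Tak\'acs \cite{Takacs}. General alternatives are then handled by several layers of conditioning, the chain rule for Kullback--Leibler (KL) divergence, and Pinsker's inequality. The formula for $\Delta_c$ is proved separately, by optional stopping.

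Subsequent work has considered other attacks. Zhang et al.\ \cite[Theorem 1]{Byz} obtain an analogous FDR formula when a fixed set of nulls is sent to zero, and \cite{Conf} gives a related upper bound for conformal novelty detection. Both are expressed through the expected reciprocal of the rejection count, which is the kind of quantity we have to estimate.

Our tools are classical. The leave-one-out argument comes from proofs of FDR control; see Benjamini and Yekutieli \cite{BY} and Ferreira and Zwinderman \cite{FZ}. D\"ohler, Durand and Roquain \cite{DDR} use it for non-uniform null p-values, in essentially the form of our Lemma \ref{lem:loo}. Affine bounds on null distribution functions appear in the study of approximate compound p-values; see \cite{BS}. The first step in the proof of Lemma \ref{lem:line} is the usual argument for Gibbs' inequality. What we add is to apply the leave-one-out argument to the \emph{alternatives} as well as the nulls, so that the expected reciprocal rejection count can be solved for.

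\subsection{Preliminaries}
The tests $1,\dots,N$ are split into a set $\mathcal H_0$ of $N_0$ nulls and a set $\mathcal H_1$ of $N_1$ alternatives, and $\pi_0:=N_0/N$. The p-values $p=(p_1,\dots,p_N)$ are independent. Null p-values are $U(0,1)$, and alternative p-values have arbitrary laws on $[0,1]$. We write $x\vee y:=\max(x,y)$, $x^+:=x\vee0$ and $\E[Y;A]:=\E[Y\one_A]$.

For $q\in(0,1)$, the procedure $BH_q$ finds the largest $k\in\{0,\dots,N\}$ such that at least $k$ p-values are at most $kq/N$, and rejects those p-values. Its false discovery proportion $FDP[BH_q;p]$ is the fraction of rejections that are nulls, taken to be $0$ if nothing is rejected. The FDR is the expectation of this fraction.

\subsection{Main Results}
Section \ref{sec:bins} states the leave-one-out identity, and Section \ref{sec:attack} reads off from it the formula for $\Delta_c$.

Section \ref{sec:theory} shows that any straight lines lying above the alternative distribution functions give a lower bound on $\Delta_c$ (Theorem \ref{thm:affine}). One choice of line gives the main result, Theorem \ref{thm:main}, which contains $\Delta_c\ge L_c$. We take $L_c$ to be the quantity derived in the proof in \cite{CSS}. The printed formula omits an exponent, without which the inequality can fail (Remark \ref{rem:misprint}).

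Complete proofs are in the Appendix. They use no result from the papers cited above.

\section{Balls into Bins, One Ball at a Time}\label{sec:bins}
As in \cite{CSS}, we view p-values as balls placed in $N+1$ bins. Ball $i$ lies in bin $X_i$, the least $k\in\{1,\dots,N\}$ with $p_i\le kq/N$, and $X_i:=N+1$ if $p_i>q$. (We use only the independence of the $X_i$ and their null law, so the convention at bin endpoints plays no role.) Put
\[
S(k):=|\{i:X_i\le k\}|,\qquad T:=\{i\in\mathcal H_0:X_i=N+1\},\qquad B:=|T|\sim Binom(N_0,1-q).
\]
The variable $B$ is denoted $B^0_{N+1}$ in \cite{CSS}.

\paragraph{Conditioning on $T$:} Write $\E_T$ for expectation given $T$. Fixing $T$ constrains each ball separately, so the balls remain independent. Let $F_i(k):=\PP(X_i\le k\mid T)$ for $0\le k\le N$. Then $F_i(k)=0$ for $i\in T$, and $F_i(k)=k/N$ for the other $N_0-B$ nulls. For an alternative, $F_i(k)=\PP(X_i\le k)$.

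\paragraph{Rejection Count:} Let $s$ be an integer determined by $T$, with $0\le s\le B$. It stands for the number of planted nulls. Define
\begin{equation}\label{eq:K}
K:=\max\{k\in\{0,\dots,N\}: s+S(k)\ge k\}.
\end{equation}
For $s=0$ this is the rejection count of $BH_q$. We always have
\begin{equation}\label{eq:balance}
K=s+S(K).
\end{equation}
Indeed, if $K<N$, maximality gives $K\le s+S(K)\le s+S(K+1)\le K$. If $K=N$, then $N\le s+S(N)\le B+S(N)\le N$.

To isolate ball $i$, we count it wherever it lies:
\[
K_i:=\max\bigl\{k\in\{1,\dots,N\}: s+1+|\{j\ne i:X_j\le k\}|\ge k\bigr\}.
\]
Comparison with \eqref{eq:K} shows that $K_i\ge K$.

\begin{lemma}[Leave-one-out]\label{lem:loo}
For every test $i$,
\[
\E_T\left[\frac{\one\{X_i\le K\}}{K\vee1}\right]=\E_T\left[\frac{F_i(K_i)}{K_i}\right].
\]
In particular, the sum of these terms over $i\in\mathcal H_0$ is $(N_0-B)/N$.
\end{lemma}

\section{The FDR under INCREASE-$c$}\label{sec:attack}
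Fix an integer budget $c\ge1$. From now on $s:=c\,\one\{B\ge c\}$. By \eqref{eq:balance}, $K$ is then the largest $k\le N$ with $S(k)=k-s$, which is the count $\tilde k_{+c}$ of \cite{CSS}. Their algorithm INCREASE-$c$ has two cases:
\begin{enumerate}
\item If $B\ge c$, it moves $c$ null p-values from bin $N+1$ to bin $K$. Which ones it moves does not affect the FDP.
\item If $B<c$, it changes nothing.
\end{enumerate}
Let $p_{+c}$ denote its output.

\begin{theorem}[Theorem 3.2 of \cite{CSS}]\label{thm:fdr}
For arbitrary alternative distributions, $\E\,FDP[BH_q;p]=\pi_0q$ and
\[
\E\,FDP[BH_q;p_{+c}]=\pi_0q+\Delta_c,\qquad\text{where}\quad \Delta_c:=\E\left[\frac cK;\,B\ge c\right].
\]
\end{theorem}

\section{Theoretical Analysis: Lower Bounds on $\Delta_c$}\label{sec:theory}
On the event $[B\ge c]$, dividing \eqref{eq:balance} by $K$ and applying Lemma \ref{lem:loo} to every ball gives
\begin{equation}\label{eq:shares}
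1=\underbrace{\E_T\left[\frac cK\right]}_{\text{planted nulls}}
+\underbrace{\frac{N_0-B}{N}}_{\text{untouched nulls}}
+\underbrace{\sum_{i\in\mathcal H_1}\E_T\left[\frac{F_i(K_i)}{K_i}\right]}_{\text{alternatives}}.
\end{equation}
We proceed in two steps: (1) if each $F_i$ lies below a line, the third term is at most an affine function of the first, and we solve for the first; (2) the KL divergence supplies such a line.

\subsection{Case of Arbitrary Alternatives}
\begin{theorem}\label{thm:affine}
Suppose that each $i\in\mathcal H_1$ satisfies $F_i(k)\le\alpha_i+\beta_ik$ for $c\le k\le N$, with $\alpha_i,\beta_i\ge0$. Let $\alpha:=\sum_{i\in\mathcal H_1}\alpha_i$ and $\beta:=\sum_{i\in\mathcal H_1}\beta_i$. Then
\[
\Delta_c\ge\frac{c}{c+\alpha}\,\E\left[\Bigl(1-\frac{N_0-B}{N}-\beta\Bigr)^+;\,B\ge c\right].
\]
Equality holds if every alternative is either uniform, with $(\alpha_i,\beta_i)=(0,q/N)$, or identically zero, with $(\alpha_i,\beta_i)=(1,0)$.
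\end{theorem}

In words, $\alpha$ acts as a number of strong signals, which dilute the $c$ planted nulls, and $\beta$ as the share of discoveries taken by weak signals.

\subsection{Case of Identically Distributed Alternatives}
We now adopt Assumption 4.4 of \cite{CSS}, together with the range of $c$ in which $L_c$ is defined.

\begin{assumption}\label{ass}
The alternative p-values have a common law, whose bin probabilities $\theta_j:=\PP(X_i=j)$ are positive for $1\le j\le N$. Also, $1\le c\le N_0$ and $c<N$.
\end{assumption}

Let $n:=N-c$. We separate the first $c$ bins from the next $n$ by writing
\[
f:=\sum_{j=1}^c\theta_j,\qquad g:=\sum_{j=c+1}^N\theta_j,\qquad \rho_j:=\frac{\theta_j}{g},\qquad D:=-\frac1n\sum_{j=c+1}^N\ln(n\rho_j).
\]
Thus $D$ is the KL divergence, in nats, of the uniform law on bins $c+1,\dots,N$ relative to $\rho$. The following deterministic inequality provides the line.

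\begin{lemma}\label{lem:line}
We have $D\ge0$ and, for $c\le k\le N$,
\[
\sum_{j=c+1}^k\rho_j\le\frac D2+\Bigl(\frac1n+\frac D{2c}\Bigr)k.
\]
\end{lemma}

With $r:=1-c/N$, $m:=N_1g/(1-f)$ and $\bar b:=\E[B\mid B\ge c]$, the constants of \cite{CSS} are
\[
\pi_c:=\frac{N_0+m}{n},\qquad V_c:=\sqrt{\frac{mD}{2}},\qquad M_c:=\E\bigl[r^{-B};B\ge c\bigr],\qquad Z_c:=\PP(B\ge c)\,r^{N_0-\bar b}\,\frac{\bar b}{n}.
\]
In their notation, $f=cq/N+\delta_{1:c}$ and $m=\E[B^1_{c+1:N}\mid B^1_{1:c}=0]$. Also $D=(\ln2)\,D_{KL}(\PP^1,c)$, since their form of Pinsker's inequality measures divergence in bits.

\begin{theorem}[Strengthening Theorem 4.5 of \cite{CSS}]\label{thm:main}
Under Assumption \ref{ass}, with $H:=1-\frac{N_0-B}{N}-\frac mn$,
\begin{equation}\label{eq:main}
\Delta_c\;\ge\;\frac{\E\bigl[(cH-V_c^2)^+;\,B\ge c\bigr]}{c+N_1f+V_c^2}\;\ge\;L_c:=(1-f)^{N_1}\Bigl[r^{N_0}(1-\pi_c-V_c)M_c+Z_c\Bigr].
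\end{equation}
\end{theorem}

\begin{remark}[The constant $M_c$]\label{rem:misprint}
Our $M_c$ is the expectation marked $(**)$ in the proof of Theorem 4.5 of \cite{CSS}. Since $B$ is binomial,
\[
M_c=\Bigl(\frac{N-cq}{N-c}\Bigr)^{N_0}-\E\bigl[r^{-B};B\le c-1\bigr].
\]
The evaluation printed there omits the exponent $N_0$, which can only lower $M_c$. Hence, when $1-\pi_c-V_c\ge0$, Theorem \ref{thm:main} also implies the inequality exactly as printed.

When $1-\pi_c-V_c<0$, the printed inequality can be false. Take $N=4$, $N_0=c=2$ and $q=3/4$. The printed constant is $\frac54-\frac9{16}-2\cdot\frac6{16}=-\frac1{16}$. Let $\theta_1=\theta_2=\theta_3=1/4$ and $\theta_4\downarrow0$. Then $f=1/2$, $m\to1$ and $D\to\infty$, so the printed bound tends to $+\infty$, whereas $\Delta_c\le1$.
\end{remark}

\begin{remark}[Size of the improvement]
For uniform alternatives, the equality case of Theorem \ref{thm:affine} reads $\Delta_c=\E[1-(N_0-B+qN_1)/N;B\ge c]$. The integrand lies in $[0,1]$ and has mean $1-q$, so
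\[
1-q-\PP(B<c)\le\Delta_c\le1-q.
\]
For $q=0.1$ and $\pi_0=0.9$, the FDR after the attack is thus $0.99$ up to an error of $\PP(B<c)$. This explains why the simulated FDR in the column $\mu_1=0$ of \cite[Table 1]{CSS} does not vary with $c$. By contrast, the event $[K=c,\,B\ge c]$, whose probability the original proof bounds below by $L_c$, requires the first $c$ bins to be empty. Its probability here is at most $(1-cq/N)^N\le e^{-cq}$.
\end{remark}

\section{Conclusions}
The formula for the FDR under INCREASE-$c$ and its lower bound both follow from computing each ball's expected share of the discoveries. The ballot problem arises only if $c/K$ is first replaced by the indicator of $[K=c]$. Keeping $c/K$ leads instead to the linear relation \eqref{eq:shares}, after which it suffices to bound the distribution function of a single alternative. Like the original proof, the argument relies on independence of the p-values.

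\section{Appendix: Proofs}

\subsection{Balls into Bins, One Ball at a Time}
\begin{proof}[Proof of Lemma \ref{lem:loo}]
Recall that $K_i\ge K\vee 1$. If $X_i\le K_i$, the definition of $K_i$ gives $s+S(K_i)\ge K_i$, so $K=K_i$. If $X_i>K_i$, then also $X_i>K$. In both cases
\[
\frac{\one\{X_i\le K\}}{K\vee1}=\frac{\one\{X_i\le K_i\}}{K_i}.
\]
Given $T$, the variable $K_i$ is a function of the other balls, hence independent of $X_i$. Integrating over $X_i$ gives the identity. For a null, $F_i(K_i)/K_i$ equals $0$ if $i\in T$ and $1/N$ otherwise, which gives the sum.
\end{proof}

\subsection{The FDR under INCREASE-$c$}
\begin{proof}[Proof of Theorem \ref{thm:fdr}]
For $K\le k\le N$, the first $k$ bins hold $s+S(k)$ balls after the attack. By \eqref{eq:K} and \eqref{eq:balance}, $BH_q$ therefore rejects exactly the $K$ balls in the first $K$ bins, and
\[
FDP[BH_q;p_{+c}]=\frac{s}{K\vee1}+\sum_{i\in\mathcal H_0}\frac{\one\{X_i\le K\}}{K\vee1}.
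\]
The first term has mean $\Delta_c$. By Lemma \ref{lem:loo}, the sum has mean $\E[N_0-B]/N=\pi_0q$. The same computation with $s\equiv0$ gives $\E\,FDP[BH_q;p]=\pi_0q$.
\end{proof}

\subsection{Theoretical Analysis: Lower Bounds on $\Delta_c$}
\begin{proof}[Proof of Theorem \ref{thm:affine}]
Fix $T$ with $B\ge c$ and let $y:=\E_T[c/K]$. Since $c\le K\le K_i\le N$, every alternative satisfies $F_i(K_i)/K_i\le\beta_i+\alpha_i/K$. Hence \eqref{eq:shares} gives
\[
1\le y+\frac{N_0-B}{N}+\beta+\frac{\alpha}{c}\,y.
\]
Solve for $y$, use $y\ge0$, and integrate over $[B\ge c]$. In the stated equality cases, $F_i(K_i)/K_i=\beta_i+\alpha_i/K$ exactly: a uniform alternative has $F_i(k)=kq/N$, and $p_i=0$ forces $K_i=K$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:line}]
For positive weights $w_j$, average the inequality $\ln x\le x-1$ over the points $x=n\rho_jw_j$, $c<j\le N$. After rearranging,
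\[
\sum_{j=c+1}^N(1-w_j)\rho_j\le D+\frac1n\sum_{j=c+1}^N\ln\frac1{w_j}.
\]
Taking $w_j\equiv1$ gives $D\ge0$, which also settles $k=c$. For $k>c$, take $w_j=\frac{k-c}{k+c}$ for $j\le k$ and $w_j=1$ for $j>k$. Then
\[
\frac{2c}{k+c}\sum_{j=c+1}^k\rho_j\le D+\frac{k-c}{n}\ln\frac{k+c}{k-c}\le D+\frac{2c}{k+c}\cdot\frac kn .
\]
The last step is the trapezoid bound for the convex function $1/x$, namely $\int_{k-c}^{k+c}\frac{dx}{x}\le\frac{c}{k-c}+\frac{c}{k+c}=\frac{2ck}{k^2-c^2}$. Multiplying by $\frac{k+c}{2c}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For an alternative $i$ and $c\le k\le N$, Lemma \ref{lem:line} and $g\le g/(1-f)$ give
\[
F_i(k)=f+g\sum_{j=c+1}^k\rho_j\le f+\frac{g}{1-f}\left[\frac D2+\Bigl(\frac1n+\frac D{2c}\Bigr)k\right].
\]
So Theorem \ref{thm:affine} applies with $\alpha=N_1f+V_c^2$ and $\beta=m/n+V_c^2/c$. This is the first inequality of \eqref{eq:main}.

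It remains to weaken this bound to the form $L_c$. We have $c+N_1f+V_c^2\le(1+N_1f)(c+V_c^2)$ and $1+N_1f\le e^{N_1f}\le(1-f)^{-N_1}$. Since $H\le1\le c$, we also have
\[
\frac{cH-V_c^2}{c+V_c^2}=H-\frac{(1+H)V_c^2}{c+V_c^2}\ge H-\frac{2V_c^2}{1+V_c^2}\ge H-V_c .
\]
The middle expression in \eqref{eq:main} is therefore at least $(1-f)^{N_1}\E[(H-V_c)^+;B\ge c]$. Finally, $H\ge1-\pi_c+B/n$ and $0<r^{N_0-B}\le1$, so
\begin{align*}
\E\bigl[(H-V_c)^+;B\ge c\bigr]
&\ge\E\left[r^{N_0-B}\Bigl(1-\pi_c-V_c+\frac Bn\Bigr);\,B\ge c\right]\\
&\ge r^{N_0}(1-\pi_c-V_c)M_c+Z_c .
\end{align*}
The last step, as in \cite{CSS}, is Jensen's inequality given $[B\ge c]$ for the convex function $b\mapsto b\,r^{-b}$ on $[0,\infty)$.
\end{proof}

\end{document}
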